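\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm,stmaryrd}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\IP}{\mathsf{IP}}
\newcommand{\IPT}{\mathsf{IPT}}
\newcommand{\Ln}{\mathcal{L}_{\mathrm{nom}}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Down}{\mathrm{Down}}

\begin{document}

\title{Ties and Names in Preferential Structures for Comparative Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A preorder on states can be lifted to events by counting $A$ as at least as likely as $B$ when some injection from $B$ to $A$ sends each state to one at least as likely. Over finite models, this lifting is known to have the same NP-complete logic as sets of probability measures. The known proof stores each probability as a number of tied copies of a state. We determine what happens, over finite models, when ties are forbidden or copying is restricted. Forbidding ties adds one axiom schema. The resulting logic is the same for partial and linear orders, has a semantics in terms of big-stepped probabilities, and is still NP-complete. Restricting copies has a much larger effect. If the language can name a single state, satisfiability remains NP-complete for sets of measures and for total preorders, but it becomes NEXPTIME-complete for preorders and Ackermann-complete for partial orders and for linear orders. Even without names, deciding whether a formula has a model with at most $N$ states, for $N$ in binary, is NP-complete for total preorders, PSPACE-complete for linear orders, and NEXPTIME-complete for preorders and for partial orders.
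\end{abstract}

\section{Introduction}

An agent may be able to say which of two possibilities is more likely without attaching a number to either. Statements $\varphi\succsim\psi$, read as \textit{$\varphi$ is at least as likely as $\psi$}, give such an agent a language, which can be interpreted using probabilities or using only an ordering of states. The lifting from states to events studied by \citet{Halpern1997} validates principles that fail for probability. \citet{HI2013} proposed a lifting by \emph{inflationary injections} in its place, and \citet{HHI2017} proved that over finite preorders, total or not, its logic is exactly the logic $\IP$ of imprecise probability \citep{AH2014}. They also showed that $\IP$-consistency is NP-complete.

Following \citet{Hoek1996}, their proof turns a state of weight $k$ into $k$ equally likely copies. It therefore draws on two resources that an application may not supply:
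\begin{itemize}
\item \textbf{Ties.} Distinct states must be allowed to be exactly as likely as each other. This never happens if the ordering is the reflexive closure of a strict partial order, the kind of order used in the preferential models of \citet{KLM1990}.
\item \textbf{Copies.} Any state must be available for duplication, any number of times. This is not so if the size of the state space is limited, or if the agent can refer to a particular state, such as the actual one.
\end{itemize}
How much of the agreement between preferential and probabilistic reasoning depends on each resource?

We answer this question for finite models. Giving up ties costs one axiom schema, and the resulting logic is still probabilistic and still NP-complete. Giving up unrestricted copying separates classes of structures that have the same logic. In particular, a name for one state raises the complexity of satisfiability from NP to NEXPTIME over preorders, and beyond every primitive recursive bound over partial orders. Over total preorders and sets of measures, names leave the complexity unchanged.

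Later work has characterized the lifting as a form of probabilistic inference \citep{HHI2018}, extended the language of $\IP$ under the probabilistic semantics \citep{DHI2021}, and axiomatized the comparison of unordered sets by injections, with and without the Axiom of Choice \citep{DHH2020,HK2022}. \citet{Ibeling2023} find NP-completeness across a range of additive probability languages. \citet{Chang2026} treats liftings in a language with names for states; his translation covers first-order definable liftings, and the injection lifting is not one of these. We know of no earlier axiomatization of the injection semantics over finite orders without ties, or analysis of its complexity with names or size bounds.

Several of our arguments come from reading a partially ordered model as a concurrent run of a Petri net. States are transition occurrences, comparisons are places, and an inflationary injection says where each consumed token was produced. In net theory this is the \emph{token flow} description of a run \citep{Lorenz2009}. We identify further borrowed ideas where they are used.

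\section{Language}

The language $\mathcal{L}$ is generated from propositional variables $p$ by
\[\varphi::= p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid(\varphi\succsim\varphi),\]
with the usual abbreviations. The language $\Ln$ has additional atoms $i$, called \emph{names} (the nominals of hybrid logic), each of which must be true at exactly one state. A formula $\varphi\succsim\psi$ is a \emph{comparison}, and a formula containing no comparison is \emph{Boolean}. When a formula is fixed, we ignore atoms that do not occur in it. A \emph{type} is then a truth assignment to its atoms.

\section{Preferential Semantics}

\emph{All models in this paper are finite.}

\begin{definition}
A \emph{preferential model} is a triple $\mathcal{M}=\langle W,\succeq,V\rangle$, where $W$ is a finite set, $\succeq$ is a preorder on a nonempty subset $W_\succeq$ of $W$, and $V$ assigns subsets of $W$ to variables and singletons to names. The model is \emph{total} if any two states in $W_\succeq$ are comparable, \emph{tie-free} if $\succeq$ is antisymmetric, and \emph{linear} if it is both.
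\end{definition}

\begin{definition}[Inflationary injection semantics]
Atoms and Boolean connectives are interpreted as usual. Let $\ext{\varphi}$ be the set of states in $W_\succeq$ that satisfy $\varphi$. Then $\mathcal{M},w\vDash\varphi\succsim\psi$ iff there is an injection $h\colon\ext{\psi}\to\ext{\varphi}$ that is \emph{inflationary}, meaning that $h(u)\succeq u$ for all $u\in\ext{\psi}$.
\end{definition}

The truth value of a comparison does not depend on $w$, so we speak of its being true in $\mathcal{M}$. We say that $w$ is \emph{above} $u$ if $w\succeq u$. An \emph{upset} is a set $U\subseteq W_\succeq$ containing every state above any of its members. Write $\#_U\varphi$ for $|U\cap\ext{\varphi}|$ and $\#\varphi$ for $|\ext{\varphi}|$. The following is a standard consequence of Hall's marriage theorem.

\begin{lemma}\label{hall}
A comparison $\varphi\succsim\psi$ is true in $\mathcal{M}$ iff $\#_U\varphi\geq\#_U\psi$ for every upset $U$.
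\end{lemma}

\begin{proof}
An inflationary injection maps $U\cap\ext{\psi}$ into $U\cap\ext{\varphi}$. Conversely, let $X\subseteq\ext{\psi}$, and let $U$ be the upset generated by $X$. The number of $\varphi$-states above some member of $X$ is $\#_U\varphi\geq\#_U\psi\geq|X|$. So Hall's theorem gives the injection.
\end{proof}

An upset with $\#_U\varphi<\#_U\psi$ is a \emph{witness} for $\neg(\varphi\succsim\psi)$.

\section{Probabilistic Semantics}

\begin{definition}
A \emph{multi-measure model} is a triple $\langle W,\mathcal{P},V\rangle$, with $W$ and $V$ as before and $\mathcal{P}$ a nonempty set of probability measures on $W$. A comparison $\varphi\succsim\psi$ is true iff every $\mu\in\mathcal{P}$ gives the set of $\varphi$-states at least the weight of the set of $\psi$-states.

The model is \emph{big-stepped} if the states receiving positive weight from some member of $\mathcal{P}$ can be listed as $w_1,\dots,w_r$ so that, for some $\mu_0\in\mathcal{P}$,
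\[\mu_0(w_t)>\sum_{t'>t}\mu_0(w_{t'})\qquad\text{for all }t\leq r.\]
\end{definition}

Measures like $\mu_0$ are known from the probabilistic semantics of default reasoning \citep{Snow1999,BDP1999}. Note that only one member of $\mathcal{P}$ is required to have this form.

We will use a version of the normal form of \citet{HHI2017}. A formula is \emph{basic} if it has the form
\begin{equation}\label{basic}
\theta=\xi\wedge\bigwedge_{k=1}^{n}(\alpha_k\succsim\beta_k)\wedge\bigwedge_{j=1}^{m}\neg(\gamma_j\succsim\delta_j),
\end{equation}
where $\xi,\alpha_k,\beta_k,\gamma_j,\delta_j$ are Boolean and no type satisfies both $\alpha_k$ and $\beta_k$.

\begin{lemma}\label{nf}
There is a nondeterministic polynomial-time procedure that, given $\varphi\in\Ln$, outputs a basic formula in the atoms of $\varphi$, such that $\varphi$ is equivalent in both semantics to the disjunction of the possible outputs.
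\end{lemma}

\begin{proof}
Guess a truth value for each comparison occurring in $\varphi$. For a subformula $\psi$, let $\psi^*$ result from replacing its outermost comparisons by their guessed values. For each comparison $\alpha\succsim\beta$ in $\varphi$, record $\alpha^*\succsim\beta^*$ or its negation, according to the guess. By induction on nesting depth, the recorded formulas are all true in a model iff all the guesses are correct there. Output their conjunction with $\varphi^*$, after replacing each unnegated $\alpha^*\succsim\beta^*$ by $(\alpha^*\wedge\neg\beta^*)\succsim(\beta^*\wedge\neg\alpha^*)$. This replacement preserves truth, by additivity for measures and by Lemma~\ref{hall} for preorders.
\end{proof}

For $\theta$ as in (\ref{basic}) and a type $s$, let $f_k(s)\in\{-1,0,1\}$ be the truth value of $\alpha_k$ under $s$ minus that of $\beta_k$. Define $g_j(s)$ in the same way from $\gamma_j$ and $\delta_j$. Extend these functions linearly to sets of states, words of types, and vectors indexed by types. By Lemma~\ref{hall}, the conjuncts of $\theta$ other than $\xi$ hold in a preferential model iff every $f_k$ is nonnegative on all upsets and every $g_j$ is negative on some upset $U_j$.

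\section{Logical Systems $\IP$ and $\IPT$}

Let $(\varphi_1,\dots,\varphi_n)\equiv(\psi_1,\dots,\psi_n)$ abbreviate a truth-functional compound saying that the two lists have equally many true members.

\begin{definition}
The logic $\IP$ in $\mathcal{L}$ has the rules of modus ponens and necessitation (from $\varphi$ infer $\varphi\succsim\top$). Its axioms are the tautologies and all instances of the following:
\begin{itemize}
\item $\varphi\succsim\bot$, \quad $\varphi\succsim\varphi$, \quad and \quad $\neg(\bot\succsim\top)$;
\item $\chi\to(\chi\succsim\top)$, where $\chi$ is a comparison or a negated comparison;
\item for $n\geq0$, and with $\varphi'$ and $\psi'$ repeated the same positive number of times,
\[\Big[\bigwedge_{k=1}^n(\varphi_k\succsim\psi_k)\wedge\Big(\big((\varphi_1,\dots,\varphi_n,\varphi',\dots,\varphi')\equiv(\psi_1,\dots,\psi_n,\psi',\dots,\psi')\big)\succsim\top\Big)\Big]\to(\psi'\succsim\varphi').\]
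\end{itemize}
\end{definition}

\begin{theorem}[\citealp{AH2014,HHI2017}]\label{known}
$\IP$ is sound and complete for finite multi-measure models, for finite preferential models, and for finite total preferential models. Consistency in $\IP$ is NP-complete.
\end{theorem}

\begin{definition}
The logic $\IPT$ is defined like $\IP$, with the additional axioms, for all $n\geq1$,
\[\textbf{(T)}\qquad\Big[\bigwedge_{k=1}^n(\varphi_k\succsim\psi_k)\wedge\big(\bot\succsim(\pi\wedge\neg\nu)\big)\Big]\to(\bot\succsim\pi),\]
where $\pi=\bigvee_{k}(\varphi_k\wedge\neg\psi_k)$ and $\nu=\bigvee_{k}(\psi_k\wedge\neg\varphi_k)$. We call $n$ the \emph{length} of the instance.
\end{definition}

A state satisfies $\pi$ if it counts in favor of one of the $n$ comparisons, and $\nu$ if it counts against one. So \textbf{(T)} says that if any state counts in favor of a family of true comparisons, then some state does so without counting against any of them. For example, suppose that exactly one of three horses will win a race, and that each is judged at least as likely to lose as to win. These judgments are consistent in $\IP$, and none of them asserts a tie. Yet they contradict \textbf{(T)}. In terms of Petri nets, the axiom reflects the familiar fact that an empty siphon remains empty.

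\section{Main Results}

Our first result identifies the effect of forbidding ties.

\begin{theorem}\label{main1}
$\IPT$ is sound and complete for each of the following classes: finite tie-free models, finite linear models, and finite big-stepped multi-measure models. No bound can be placed on the length of the instances of \textbf{(T)} without losing theorems.
\end{theorem}

Our second result concerns restrictions on copying. The \emph{bounded satisfiability} problem for a class of models asks, given $\varphi\in\mathcal{L}$ and $N$ in binary, whether $\varphi$ is satisfied in a member of the class with at most $N$ states.

\begin{theorem}\label{main2}
Over finite models, each problem below is complete for the indicated complexity class. The lower bounds in the last column hold for formulas with only one name.
\begin{center}
\begin{tabular}{l|ccc}
Models & Satisfiability in $\mathcal{L}$ & Bounded satisfiability & Satisfiability in $\Ln$\\
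\hline
multi-measure & NP & NP & NP\\
total preferential & NP & NP & NP\\
all preferential & NP & NEXPTIME & NEXPTIME\\
linear & NP & PSPACE & \textsc{Ackermann}\\
tie-free & NP & NEXPTIME & \textsc{Ackermann}
\end{tabular}
\end{center}
\end{theorem}

The top three entries of the first column repeat Theorem~\ref{known}. Completeness for \textsc{Ackermann} is understood, as usual, under primitive recursive reductions \citep{Schmitz2016}; such problems are decidable but not primitive recursive. All other entries refer to polynomial-time reductions.

The next two sections prove Theorem~\ref{main1}, and the two after them prove Theorem~\ref{main2}.

\section{Soundness of $\IPT$}

\begin{theorem}\label{sound}
$\IPT$ is sound for finite tie-free models and for finite big-stepped models.
\end{theorem}

\begin{proof}
The rules preserve truth at all states of a model, so by Theorem~\ref{known} we need only check \textbf{(T)}. Suppose that its antecedent is true and its consequent false.

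In a tie-free model this gives $\varnothing\neq\ext{\pi}\subseteq\ext{\nu}$. Choose $w$ maximal in $\ext{\nu}$, and choose $k$ such that $w$ satisfies $\psi_k\wedge\neg\varphi_k$. Let $U$ be the upset generated by $w$. By antisymmetry, no other state of $U$ satisfies $\nu$, and hence none satisfies $\pi$. Thus $\#_U\psi_k=\#_U\varphi_k+1$, contradicting Lemma~\ref{hall}.

In a big-stepped model, some listed state satisfies $\pi$. Let $w_t$ be the first that satisfies $\pi\vee\nu$. Since $\pi\wedge\neg\nu$ is null and $\mu_0(w_t)>0$, the state $w_t$ satisfies $\psi_k\wedge\neg\varphi_k$ for some $k$. All listed states satisfying $\varphi_k\wedge\neg\psi_k$ come later, so their total $\mu_0$-weight is less than that of $w_t$. This contradicts $\varphi_k\succsim\psi_k$.
\end{proof}

\section{Completeness of $\IPT$}

The plan is to use \textbf{(T)} to find an order in which the types can be introduced without violating any comparison. Repeating a suitable word in that order builds up a surplus for each nontrivial comparison. The surplus then lets us list, one at a time, states that would otherwise have to be tied. A similar separation of counting conditions from an order of first firings occurs in the theory of continuous Petri nets \citep{FH2015}.

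\begin{definition}
A \emph{certificate} for a basic $\theta\in\mathcal{L}$ consists of a type $s_0$ satisfying $\xi$, a nonempty list $s_1,\dots,s_r$ of distinct types, and nonnegative rational vectors $\lambda_1,\dots,\lambda_m$ indexed by that list, such that:
\begin{itemize}
\item[] (C1) for each $k$, the first nonzero value among $f_k(s_1),\dots,f_k(s_r)$, if there is one, is $+1$;
\item[] (C2) $f_k(\lambda_j)\geq0$ for all $k$ and $j$, and $g_j(\lambda_j)<0$ for all $j$.
\end{itemize}
\end{definition}

\begin{lemma}\label{tocert}
Let a basic $\theta\in\mathcal{L}$ be satisfied in a preferential model that makes true every instance of \textbf{(T)} formed from Boolean formulas in the variables of $\theta$. Then $\theta$ has a certificate.
\end{lemma}

\begin{proof}
Let $s_0$ be the type of a state satisfying $\theta$, and let $S$ be the set of types of states in $W_\succeq$. If $\lambda_j$ counts the states of each type in a witness $U_j$, then (C2) holds. It remains to list $S$ so that (C1) holds.

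Suppose that $s_1,\dots,s_t$ have been chosen, where $t\geq0$, and that they do not exhaust $S$. Let $J$ be the set of those $k$ such that $f_k$ vanishes on $s_1,\dots,s_t$ but not on all of $S$. If $J$ is empty, choose any remaining type. Otherwise consider the instance of \textbf{(T)} formed from the comparisons $\alpha_k\succsim\beta_k$ with $k\in J$. For such $k$, the function $f_k$ is somewhere nonzero and $f_k(W_\succeq)\geq0$, so $\ext{\pi}\neq\varnothing$. By \textbf{(T)}, some state in $W_\succeq$ satisfies $\pi\wedge\neg\nu$. Let $s_{t+1}$ be its type. Then $f_k(s_{t+1})\geq0$ for all $k\in J$, which preserves (C1). Also $f_k(s_{t+1})=1$ for some $k\in J$, so $s_{t+1}$ is new.
\end{proof}

\begin{lemma}\label{fromcert}
If a basic $\theta\in\mathcal{L}$ has a certificate, then it is satisfied in a linear model and in a big-stepped model.
\end{lemma}

\begin{proof}
Scale each $\lambda_j$ to an integer vector, and let $Z_j$ be a word in which each $s_t$ occurs $\lambda_j(s_t)$ times. Let $L\geq1$ bound the lengths of these words. Let $B$ be the word consisting of $2^{r-1}$ copies of $s_1$, then $2^{r-2}$ copies of $s_2$, and so on, ending with one copy of $s_r$.

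Call $k$ \emph{active} if $f_k$ is nonzero on one of $s_1,\dots,s_r$. Each block of $B$ is longer than all later blocks together. So for active $k$, (C1) implies that $f_k$ is nonnegative on every prefix of $B$ and that $f_k(B)\geq1$. Now consider the word
\[B^{L}\,Z_1^{\ell_1}\cdots Z_m^{\ell_m}.\]
Whatever the exponents $\ell_j$, every $f_k$ is nonnegative on all its prefixes. This is clear for inactive $k$ and for prefixes of $B^L$. Any other prefix consists of $B^L$, some complete words $Z_j$, and at most $L$ further letters. For active $k$ these three parts contribute at least $L$, $0$, and $-L$, respectively. Since $g_j(Z_j)<0$, we can choose $\ell_1,\dots,\ell_m$ in succession so large that $g_j$ is negative on the prefix ending with $Z_j^{\ell_j}$.

Let $W_\succeq$ be the set of positions of this word, with the indicated types and with earlier positions above later ones. Its upsets are the prefixes. Add one state of type $s_0$ outside $W_\succeq$. By Lemma~\ref{hall}, this state satisfies $\theta$.

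For the big-stepped model, take states $w_0,\dots,w_r$ of types $s_0,\dots,s_r$. Let $\mathcal{P}$ consist of the normalizations of $(2^{r-1},\dots,2,1)$ and of $\lambda_1,\dots,\lambda_m$, all giving $w_0$ weight zero. The first of these serves as $\mu_0$. Since $f_k(B)\geq0$ for all $k$ and (C2) holds, $w_0$ satisfies $\theta$.
\end{proof}

\begin{theorem}\label{complete}
$\IPT$ is complete for finite linear models and for finite big-stepped models.
\end{theorem}

\begin{proof}
Let $\varphi$ be $\IPT$-consistent. Choose representatives for the finitely many Boolean formulas in its variables, up to equivalence. Let $\tau$ be the conjunction of the instances of \textbf{(T)} formed from nonempty sets of pairs of representatives. Then $\varphi\wedge\tau$ is $\IP$-consistent, so by Theorem~\ref{known} it is satisfied in a preferential model. That model satisfies one of the basic disjuncts of $\varphi$ given by Lemma~\ref{nf}. Apply Lemmas~\ref{tocert} and~\ref{fromcert} to this disjunct.
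\end{proof}

The next lemma finishes the proof of Theorem~\ref{main1}.

\begin{lemma}
For each $n\geq2$, some instance of \textbf{(T)} of length $n$ is not derivable when only the shorter instances are added to $\IP$.
\end{lemma}

\begin{proof}
Let $W=\{1,\dots,n\}$, let $p_t$ be true just at $t$, and let $\mathcal{P}$ consist of the uniform measures on two-element subsets of $W$. The comparisons $\neg p_t\succsim p_t$ are all true. For this family both $\pi$ and $\nu$ hold everywhere, so \textbf{(T)} fails.

Now let $\varphi\succsim\psi$ be any true comparison, and suppose that $\psi\wedge\neg\varphi$ holds at $t$. The measures on the pairs containing $t$ show that $\varphi\wedge\neg\psi$ holds at every other state. Hence, for a family of fewer than $n$ true comparisons, $\nu$ fails at some state, and if $\nu$ holds anywhere then $\pi\wedge\neg\nu$ holds at that state. No state is null for all of $\mathcal{P}$. So the antecedent of \textbf{(T)} forces $\nu$, and then $\pi$, to hold nowhere. Thus all shorter instances are true in the model, as is everything derivable from them.
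\end{proof}

\section{Complexity: Upper Bounds}

By Lemma~\ref{nf}, it suffices throughout this section to consider a basic formula $\theta$ as in (\ref{basic}). We begin with the cases that need only linear programming or direct search.

\begin{lemma}\label{easy}
Satisfiability in $\mathcal{L}$ over tie-free or linear models is in NP, as are all three problems over multi-measure models. Bounded satisfiability is in PSPACE over linear models, and in NEXPTIME over tie-free models and over all preferential models.
\end{lemma}

\begin{proof}
By Theorem~\ref{sound} and Lemmas~\ref{tocert} and~\ref{fromcert}, a basic $\theta\in\mathcal{L}$ has a tie-free model iff it has a linear model iff it has a certificate. Apply Carath\'eodory's theorem for cones to the vectors $(f_1(s),\dots,f_n(s),g_j(s))$. It lets us assume that each $\lambda_j$ has at most $n+1$ nonzero entries. Keep only the types of those entries, the type $s_1$, and for each active $k$ the first type on which $f_k$ is nonzero. The shortened list still satisfies (C1). We can guess this list and $s_0$, and find the $\lambda_j$ by linear programming.

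In a multi-measure model, keep one measure witnessing each negated comparison, or one arbitrary measure if $m=0$. By Carath\'eodory's theorem, each can be replaced by a measure on at most $n+2$ of the states with the same values of $f_1,\dots,f_n$ and of the relevant $g_j$. Retain just these states, the named states, and a state satisfying $\xi$. We can guess their types, check any bound $N$, and find the measures by linear programming.

For bounded satisfiability over linear models, guess the types of the states one at a time from the top down, followed by those of any states outside $W_\succeq$. Store in binary the number of states and the running totals of the $f_k$ and $g_j$ over $W_\succeq$. Reject if the number exceeds $N$ or some $f_k$ becomes negative. Accept if $W_\succeq$ is nonempty, $\xi$ has held, and each $g_j$ has at some point been negative. This takes nondeterministic polynomial space, which suffices by Savitch's theorem.

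In the last two cases, guess the whole model and evaluate the comparisons by bipartite matching.
\end{proof}

With names, we need a way to simplify the order without copying states. Fix a preferential model of $\theta$ with witnesses $U_1,\dots,U_m$. Define the \emph{address} of $w\in W_\succeq$ by $a(w)=\{j\mid w\in U_j\}$. Since witnesses are upsets,
\begin{equation}\label{address}
w\succeq u\quad\text{implies}\quad a(w)\supseteq a(u).
\end{equation}

We also use a result of \citet{ES2006}: if a system of $d$ linear equations with coefficients in $\{-1,0,1\}$ and arbitrary integer right-hand sides has a solution in $\mathbb{N}$, then it has one with at most $2d\log_2(4d)$ nonzero unknowns. Its application to cardinality constraints follows \citet{KR2007}.

\begin{lemma}\label{ilp}
Satisfiability in $\Ln$ over all preferential models is in NEXPTIME. Over total models, this problem and bounded satisfiability are in NP.
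\end{lemma}

\begin{proof}
Replace $\succeq$ by the preorder that puts $w$ above $u$ iff $a(w)\supseteq a(u)$. By (\ref{address}), inflationary injections remain inflationary. The $U_j$ remain upsets, so $\theta$ is still satisfied. If $\succeq$ was total, the addresses in use form a chain under inclusion.

Let $\mathcal{A}$ be the powerset of $\{1,\dots,m\}$ or, in the total case, a guessed chain in it. A model of the new form is described by the numbers $x_{a,s}$ of states of address $a$ and type $s$. Here $a\in\mathcal{A}\cup\{*\}$, with $*$ marking states outside $W_\succeq$. For $a\supseteq b$ in $\mathcal{A}$, let $y_{k,a,b}$ count the $\beta_k$-states of address $b$ that the $k$th injection sends to address $a$. Such a model of $\theta$ exists iff the following system has a solution in $\mathbb{N}$:
\begin{align*}
&\sum_{a\supseteq b}y_{k,a,b}=\sum_{s\vDash\beta_k}x_{b,s} &&\text{for all $k$ and all $b\in\mathcal{A}$,}\\
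&\sum_{b\subseteq a}y_{k,a,b}\leq\sum_{s\vDash\alpha_k}x_{a,s} &&\text{for all $k$ and all $a\in\mathcal{A}$,}\\
&\sum_{a\in\mathcal{A},\,j\in a}\ \sum_s g_j(s)\,x_{a,s}\leq-1 &&\text{for all $j$,}\\
&\sum_{a\in\mathcal{A}\cup\{*\}}\ \sum_{s\vDash i}x_{a,s}=1 &&\text{for all names $i$ in $\theta$,}\\
&\sum_{a\in\mathcal{A}\cup\{*\}}\ \sum_{s\vDash\xi}x_{a,s}\geq1,\qquad \sum_{a\in\mathcal{A}}\sum_s x_{a,s}\geq1.
\end{align*}
For bounded satisfiability, add $\sum_{a,s}x_{a,s}\leq N$.

The system has exponential size, and integer programming is in NP. This gives the NEXPTIME bound. When $\mathcal{A}$ is a chain, it has at most $m+1$ members, so there are only polynomially many constraints. After slack variables are added, the result of Eisenbrand and Shmonin shows that polynomially many nonzero unknowns suffice. Guess which they are, and solve the remaining system in NP.
\end{proof}

Ordering by address creates ties, so the tie-free case needs another method.

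\begin{definition}
A \emph{vector addition system with states} (VASS) is a finite directed multigraph with distinguished nodes $q_0$ and $q_f$, whose edges, called \emph{transitions}, are labeled by vectors in $\mathbb{Z}^d$. The $d$ coordinates are called \emph{counters}. An \emph{accepting run} is a walk from $q_0$ to $q_f$ along which all partial sums of the labels are nonnegative and the total sum is zero.
\end{definition}

\begin{theorem}[\citealp{LS2019,CO2021,Leroux2021}]\label{vass}
Deciding whether a VASS has an accepting run is \textsc{Ackermann}-complete.
\end{theorem}

\begin{lemma}\label{ackup}
Satisfiability in $\Ln$ over tie-free models, and over linear models, is in \textsc{Ackermann}.
\end{lemma}

\begin{proof}
Consider words whose letters are pairs $(s,a)$ of a type and an address. We process such a word using counters $c_{k,a}$, initially zero. On reading $(s,a)$, for each $k$ with $f_k(s)=1$ we increment $c_{k,a}$, and for each $k$ with $f_k(s)=-1$ we decrement $c_{k,b}$ for some chosen $b\supseteq a$. A nonempty word is a \emph{schedule} if it can be processed without making any counter negative and, for each $j$, the sum of $g_j(s)$ over its letters $(s,a)$ with $j\in a$ is negative.

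A tie-free model of $\theta$ gives a schedule. By antisymmetry, we can list $W_\succeq$ so that each state precedes all other states below it. Record the type and address of each state. Let $h_k\colon\ext{\beta_k}\to\ext{\alpha_k}$ be an inflationary injection. Since $\alpha_k$ and $\beta_k$ are exclusive, $h_k(w)$ strictly precedes $w$. By (\ref{address}), at $w$ we may decrement the counter $c_{k,a(h_k(w))}$ that was incremented at $h_k(w)$. Injectivity keeps the counters nonnegative, and the condition on $g_j$ holds because $U_j$ is a witness. If the model is linear, the addresses are weakly decreasing under inclusion.

Conversely, take the positions of a schedule as states. Put $w\succeq u$ iff $w$ is no later than $u$ and the address of $w$ includes that of $u$. This is a partial order, and it is linear if the addresses are weakly decreasing. Matching the $t$th decrement of each counter with its $t$th increment gives the required inflationary injections. The positions whose addresses contain $j$ form a witness for $\neg(\gamma_j\succsim\delta_j)$.

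It remains to search for a schedule with a VASS. The VASS first guesses the types of any states outside $W_\succeq$, and then guesses and processes a nonempty word. Its finite control checks that each name occurs exactly once overall, that $\xi$ holds somewhere and, in the linear case, that the addresses are weakly decreasing. Two more counters for each $j$ count the terms $+1$ and $-1$ in the sum for $g_j$. At the end, the VASS may decrement these two together any number of times, and it must decrement the second at least once more. It may also empty the counters $c_{k,a}$. This VASS is computable in exponential time, and it has an accepting run iff $\theta$ is satisfiable in the class. Now apply Theorem~\ref{vass}.
\end{proof}

\section{Complexity: Lower Bounds}

Every problem in Theorem~\ref{main2} is NP-hard, since it includes propositional satisfiability. For the remaining bounds we give two encodings in $\mathcal{L}$. Each is correct provided that \emph{one} variable is true at few enough states. We then show that either a name or a size bound can enforce this proviso.

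Call a formula \emph{guarded} if it is a conjunction of comparisons and negated comparisons between Boolean formulas, each of which is false when all variables are false. The truth of a guarded formula is unaffected by adding states that falsify all its variables, as long as the order among the old states is unchanged.

\subsection{Runs}

A VASS is \emph{normal} if each transition either has label zero or changes one counter by $\pm1$, no transition is a self-loop, $q_0\neq q_f$, no transition leaves $q_f$, and exactly one transition $t_f$, with label zero, enters $q_f$. Subdividing transitions and adding a new final node makes any VASS normal. The use of order-respecting matchings to keep counters nonnegative is familiar from logics on data words \citep{Bojanczyk2011}. Here the matchings must enforce the finite control as well.

\begin{lemma}\label{runs}
From a normal VASS one can compute in polynomial time a guarded $\Phi\in\mathcal{L}$, with a distinguished variable $o$, such that:
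\begin{itemize}
\item[] (a) if there is an accepting run of length $\ell$, then $\Phi$ is true in a linear model with $W=W_\succeq$, $|W|=\ell+1$, and $\#o=1$;
\item[] (b) if $\Phi$ is true in a tie-free model with $\#o\leq1$, then there is an accepting run.
\end{itemize}
\end{lemma}

\begin{proof}
Take a variable $p_t$ for each transition $t$. Let $\mathit{in}_q$ and $\mathit{out}_q$ be the disjunctions of the $p_t$ for transitions entering and leaving $q$, respectively, with $o$ as an extra disjunct of $\mathit{in}_{q_0}$. Let $\mathit{inc}_c$ and $\mathit{dec}_c$ be the disjunctions of the $p_t$ for transitions incrementing and decrementing the counter $c$. Let $\Phi$ be the conjunction of:
\begin{itemize}
\item[] (R1) $\bot\succsim(p\wedge p')$, for all distinct $p,p'$ among $o$ and the $p_t$;
\item[] (R2) $\mathit{in}_q\succsim\mathit{out}_q$, for all nodes $q$;
\item[] (R3) $\mathit{inc}_c\succsim\mathit{dec}_c$, for all counters $c$;
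\item[] (R4) $\neg\big(\bigvee_c\mathit{inc}_c\succsim(p_{t_f}\vee\bigvee_c\mathit{dec}_c)\big)$.
\end{itemize}

For (a), given a run $t_1,\dots,t_\ell$, take a descending chain of states satisfying just $o,p_{t_1},\dots,p_{t_\ell}$, respectively. On a nonempty initial segment $I$, the difference $\#_I\mathit{in}_q-\#_I\mathit{out}_q$ is $1$ if $q$ is the current node and $0$ otherwise. The difference $\#_I\mathit{inc}_c-\#_I\mathit{dec}_c$ is the current value of $c$. So (R1)--(R3) hold, and the whole chain witnesses (R4).

For (b), let $U$ be a witness for (R4). By antisymmetry, we can list $U$ so that every initial segment $I$ is an upset of the model. Put $n_q(I)=\#_I\mathit{in}_q-\#_I\mathit{out}_q$. These numbers start at zero and are nonnegative by (R2). By (R1), each step along the list has one of three effects. An $o$-state raises $n_{q_0}$ by one. A $p_t$-state, where $t$ goes from $q$ to $q'\neq q$, lowers $n_q$ by one and raises $n_{q'}$ by one. Any other state changes nothing.

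Thus $\sum_q n_q(I)=\#_I o\leq1$. There is at most one unit, it starts at $q_0$, and a transition can occur only when the unit is at its source. So the transitions in the list form a walk from $q_0$. By (R3), the counters are nonnegative along this walk. Since $U$ witnesses (R4), their final values have sum less than $\#_U p_{t_f}$. Hence $t_f$ occurs. No transition leaves $q_f$, so $t_f$ occurs just once and comes last. The final values are therefore all zero.
\end{proof}

\subsection{Cubes}

When ties are allowed, the preceding encoding fails, because a set of tied states can carry a cycle of transitions disconnected from the run. We use incomparability instead, together with a way of doubling quantities.

For an atom $p$ and fresh variables $b_1,\dots,b_K$, let $p^{(t)}=p\vee b_1\vee\dots\vee b_t$, with $p^{(0)}=p$. Define
\[\Up_K(p)=\bigwedge_{t=1}^K\big((b_t\wedge\neg p^{(t-1)})\succsim p^{(t-1)}\big),\qquad
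\Down_K(p)=\bigwedge_{t=1}^K\big(p^{(t-1)}\succsim b_t\big).\]
Each use of these formulas has its own variables $b_t$. By Lemma~\ref{hall} and induction on $t$,
\begin{align}
\Up_K(p)\quad&\text{implies}\quad\#_U p^{(K)}\geq2^K\,\#_U p\ \text{ for all upsets }U,\label{up}\\
\Down_K(p)\quad&\text{implies}\quad\#p^{(K)}\leq2^K\,\#p.\label{down}
\end{align}
To make these formulas true, add for each $t$ a \emph{block}: a chain of $2^{t-1}\#p$ new states satisfying only $b_t$. Then $\#p^{(t)}=2^t\#p$. The formula $\Up_K(p)$ holds if each block is placed above $\ext{p}$ and all earlier blocks, and $\Down_K(p)$ holds if each is placed below them.

A \emph{dependency quantified Boolean formula} (DQBF) consists of a Boolean formula $\chi(x_1,\dots,x_d,y_1,\dots,y_r)$ and sets $D_1,\dots,D_r\subseteq\{1,\dots,d\}$. It is \emph{true} if there are functions $Y_k\colon\{0,1\}^d\to\{0,1\}$, each depending only on the coordinates in $D_k$, such that $\chi(\mathbf{x},Y_1(\mathbf{x}),\dots,Y_r(\mathbf{x}))$ holds for all $\mathbf{x}$. Deciding truth is NEXPTIME-complete \citep{PRA2001}. We may assume that $d\geq3$.

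\begin{lemma}\label{cubes}
From a DQBF one can compute in polynomial time a guarded $\Psi\in\mathcal{L}$, with a distinguished variable $v$, such that:
\begin{itemize}
\item[] (a) if the DQBF is true, then $\Psi$ is true in a tie-free model with $2^d+d^22^{d-1}$ states and $\#v=2^d$;
\item[] (b) if $\Psi$ is true in any preferential model with $\#v\leq2^d$, then the DQBF is true.
\end{itemize}
\end{lemma}

\begin{proof}
The variable $v$ will mark the vertices of the cube $\{0,1\}^d$, and a variable $e_j$ will mark its edges in direction $j$. Write $[p=1]$ for $p$ and $[p=0]$ for $\neg p$. Let $\Psi$ be the conjunction of the following, where $a$ and $c$ range over $\{0,1\}$:
\begin{itemize}
\item[] (D1) $\bot\succsim(v\wedge\neg\chi)$;
\item[] (D2) $(v\wedge[x_j=a])\succsim e_j$, for all $j$ and $a$;
\item[] (D3) $(v\wedge[x_j=a]\wedge[y_k=c])\succsim(e_j\wedge[y_k=c])$, for all $k$, $j\notin D_k$, $a$, and $c$;
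\item[] (D4) for each triple $(j,l,a)$ with $j\neq l$, using a fresh variable $z$ for that triple,
\[\Up_{d-2}(z)\ \wedge\ \big((e_j\wedge[x_l=a])\succsim z^{(d-2)}\big)\ \wedge\ \neg\big((v\wedge[x_l=1-a])\succsim z\big).\]
\end{itemize}

For (a), take a state for each vertex $\mathbf{x}$. It satisfies $v$, and it gives the $x_l$ and $y_k$ the values prescribed by $\mathbf{x}$ and $Y_k(\mathbf{x})$. Take also a state for each edge, placed below its two endpoints. An edge in direction $j$ satisfies $e_j$. It gives $x_l$, for $l\neq j$, and $y_k$, for $j\notin D_k$, the values shared by its endpoints. All unspecified variables are false. Then (D1) holds, and sending each edge to the appropriate endpoint verifies (D2) and (D3).

For each triple $(j,l,a)$, add a chain of $2^{d-2}$ states, consisting of one $z$-state with the blocks for $\Up_{d-2}(z)$ above it. Place this chain below each of the $2^{d-2}$ states satisfying $e_j\wedge[x_l=a]$. Take the reflexive transitive closure, which is a partial order. The first two conjuncts of (D4) hold by construction. The third holds because every vertex above the $z$-state satisfies $[x_l=a]$. The number of states is $2^d+d2^{d-1}+2d(d-1)2^{d-2}$, as required.

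For (b), fix a triple $(j,l,a)$, and let $U$ witness the last conjunct of (D4), so that
\begin{equation}\label{wit}
\#_U(v\wedge[x_l=1-a])<\#_U z.
\end{equation}
The other two conjuncts and (\ref{up}) give
\begin{equation}\label{squeeze}
\#(e_j\wedge[x_l=a])\ \geq\ \#_U(e_j\wedge[x_l=a])\ \geq\ 2^{d-2}\#_U z\ \geq\ 2^{d-2}.
\end{equation}
Summing over the two values of $a$ yields $\#e_j\geq2^{d-1}$. On the other hand, (D2) gives $2\,\#e_j\leq\#v\leq2^d$. So all these inequalities are equalities. In particular, $\#v=2^d$ and the injections in (D2) are bijections. Equality in (\ref{squeeze}) shows that $U$ includes $\ext{e_j\wedge[x_l=a]}$ and that $\#_U z=1$. By (\ref{wit}), $U$ then contains no state satisfying $v\wedge[x_l=1-a]$. Since $U$ is an upset and the triple was arbitrary:
\begin{equation}\label{agree}
\text{a $v$-state above an $e_j$-state agrees with it on every $x_l$ with $l\neq j$.}
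\end{equation}

Call the values of $x_1,\dots,x_d$ at a state its \emph{vector}. Given a state in $\ext{v}$ and a direction $j$, follow one bijection from (D2) backward and the other forward. By (\ref{agree}), we reach a state in $\ext{v}$ whose vector differs in exactly coordinate $j$. Hence all $2^d$ vectors occur in $\ext{v}$, each exactly once. Let $Y_k(\mathbf{x})$ be the value of $y_k$ at the state in $\ext{v}$ with vector $\mathbf{x}$. By (D1), these functions satisfy $\chi$.

Finally, let $j\notin D_k$, and let $\mathbf{x}^0$ and $\mathbf{x}^1$ differ only in coordinate $j$, where they have values $0$ and $1$. By the bijections and (\ref{agree}), some $u\in\ext{e_j}$ agrees with both outside coordinate $j$. Let $c$ be the value of $y_k$ at $u$. For each $a$, (D3) supplies a $v$-state above $u$ satisfying $[x_j=a]\wedge[y_k=c]$. By (\ref{agree}), its vector is $\mathbf{x}^a$. So $Y_k(\mathbf{x}^0)=c=Y_k(\mathbf{x}^1)$. It follows that $Y_k$ depends only on the coordinates in $D_k$.
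\end{proof}

\subsection{Names and Size Bounds}

A bound on the whole model can be turned into a bound on one variable by making each state that satisfies the variable require many further states.

\begin{lemma}\label{cap}
Given a guarded $\Theta\in\mathcal{L}$, a variable $p$, and positive integers $c$ and $H$ in binary, one can compute in polynomial time $\Theta'\in\mathcal{L}$ and $N$ such that:
\begin{itemize}
\item[] (a) every preferential model of $\Theta'$ with at most $N$ states satisfies $\Theta$ and has $\#p\leq c$;
\item[] (b) if $\Theta$ has a tie-free (respectively, linear) model with at most $H$ states and $\#p=c$, then $\Theta'$ has a tie-free (respectively, linear) model with at most $N$ states.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K$ be least with $2^K>H$. Put $\Theta'=\Theta\wedge\Up_K(p)$ and $N=2^Kc+H$. For (a), (\ref{up}) gives $2^K\#p\leq N<2^K(c+1)$. For (b), place the blocks for $\Up_K(p)$ in one chain above all of $W_\succeq$. This adds $(2^K-1)c$ states, and it preserves $\Theta$ because $\Theta$ is guarded.
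\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
The upper bounds are given by Theorem~\ref{known} and Lemmas~\ref{easy}, \ref{ilp}, and~\ref{ackup}. Beyond NP-hardness, four reductions remain.

\emph{One name, tie-free or linear models.} In Lemma~\ref{runs}, replace $o$ by a name. Then $\#o\leq1$ in every model, and the model in part (a) interprets the name correctly. So $\Phi$ is satisfiable in either class iff the VASS has an accepting run. Theorem~\ref{vass} gives \textsc{Ackermann}-hardness.

\emph{One name, all preferential models.} With $\Psi$ from Lemma~\ref{cubes} and a name $i$, consider
\[\Psi\wedge\Down_d(i)\wedge(i^{(d)}\succsim v).\]
By (\ref{down}), any model of this formula has $\#v\leq2^d$, so the DQBF is true. Conversely, if the DQBF is true, take the model in Lemma~\ref{cubes}(a). Above it place a chain of $2^d$ states, consisting of the named state followed downward by the blocks for $\Down_d(i)$. The result satisfies the formula. This gives NEXPTIME-hardness.

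\emph{Size bounds, tie-free or all preferential models.} Apply Lemma~\ref{cap} to $\Psi$ and $v$, with $c=2^d$ and $H=2^d+d^22^{d-1}$. By Lemma~\ref{cubes}, the resulting instance is positive for either class iff the DQBF is true.

\emph{Size bounds, linear models.} Reachability is PSPACE-hard for 1-safe Petri nets, that is, nets whose reachable markings have at most one token in each place \citep{CEP1995}. Such a net with $d$ places translates in polynomial time into a normal VASS with $d$ counters. An initial path creates the initial marking and leads to a central node. For each transition of the net, a cycle through that node removes its input tokens and then adds its output tokens. A final path removes the target marking. If the target is unreachable, there is no accepting run. If it is reachable, it is reachable in fewer than $2^d$ firings, so there is an accepting run of length at most $\ell=2^dT$, where $T$ is the number of transitions of the VASS. Now apply Lemma~\ref{cap} to $\Phi$ and $o$ from Lemma~\ref{runs}, with $c=1$ and $H=\ell+1$.
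\end{proof}

\section{Discussion}

Ties and copies play different roles in the agreement between finite preferential and probabilistic models. Without ties, the agreement survives in a modified form: the agent reasons as if one of her measures were big-stepped and gave positive weight to every state she considers possible. This links the injection semantics to a kind of measure already used in default reasoning.

Once a state is named, the five classes in Theorem~\ref{main2} have five different logics. The formula
\[\big((i\succsim(p\vee q))\wedge(\bot\succsim(p\wedge q))\big)\to\big((\bot\succsim p)\vee(\bot\succsim q)\big)\]
is valid in preferential models, where one state cannot outweigh two, but not in multi-measure models. The formula $((i\succsim p)\wedge(i\succsim q))\to((p\succsim q)\vee(q\succsim p))$ is valid in total models, but it fails when the named state lies above two incomparable states. Finally, \textbf{(T)} separates the classes without ties from those with them.

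The complexity results show that these differences cannot be removed by an efficient change of encoding. Since $\mathrm{NP}\neq\mathrm{NEXPTIME}$, no polynomial-time translation reduces preferential satisfiability with one name to multi-measure satisfiability, or even to satisfiability over total preorders. For tie-free models, no primitive recursive translation does so. Nor does any primitive recursive function of the length of a satisfiable formula with one name bound the size of its smallest tie-free model, since exhaustive search would then be a primitive recursive decision procedure.

We have not axiomatized the logics with names, and our proofs use finiteness throughout. A natural next step is to find informative axioms for total models with names, where the logic departs from that of probability while satisfiability stays in NP.

\begin{thebibliography}{99}
\small

\bibitem[Alon and Heifetz(2014)]{AH2014}
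Alon, S., and Heifetz, A. 2014. The logic of Knightian games. \textit{Economic Theory Bulletin} 2:161--182.

\bibitem[Benferhat, Dubois, and Prade(1999)]{BDP1999}
Benferhat, S.; Dubois, D.; and Prade, H. 1999. Possibilistic and standard probabilistic semantics of conditional knowledge bases. \textit{Journal of Logic and Computation} 9(6):873--895.

\bibitem[Boja\'nczyk et~al.(2011)]{Bojanczyk2011}
Boja\'nczyk, M.; David, C.; Muscholl, A.; Schwentick, T.; and Segoufin, L. 2011. Two-variable logic on data words. \textit{ACM Transactions on Computational Logic} 12(4).

\bibitem[Chang(2026)]{Chang2026}
Chang, X. 2026. Dynamic preference logic of preference lifting. arXiv:2611.26643.

\bibitem[Cheng, Esparza, and Palsberg(1995)]{CEP1995}
Cheng, A.; Esparza, J.; and Palsberg, J. 1995. Complexity results for 1-safe nets. \textit{Theoretical Computer Science} 147:117--136.

\bibitem[Czerwi\'nski and Orlikowski(2021)]{CO2021}
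Czerwi\'nski, W., and Orlikowski, {\L}. 2021. Reachability in vector addition systems is Ackermann-complete. In \textit{Proceedings of FOCS 2021}.

\bibitem[Ding, Harrison-Trainor, and Holliday(2020)]{DHH2020}
Ding, Y.; Harrison-Trainor, M.; and Holliday, W.~H. 2020. The logic of comparative cardinality. \textit{Journal of Symbolic Logic} 85(3).

\bibitem[Ding, Holliday, and Icard(2021)]{DHI2021}
Ding, Y.; Holliday, W.~H.; and Icard, T.~F. 2021. Logics of imprecise comparative probability. \textit{International Journal of Approximate Reasoning} 132:154--180.

\bibitem[Eisenbrand and Shmonin(2006)]{ES2006}
Eisenbrand, F., and Shmonin, G. 2006. Carath\'eodory bounds for integer cones. \textit{Operations Research Letters} 34(5):564--568.

\bibitem[Fraca and Haddad(2015)]{FH2015}
Fraca, E., and Haddad, S. 2015. Complexity analysis of continuous Petri nets. \textit{Fundamenta Informaticae} 137(1):1--28.

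\bibitem[Halpern(1997)]{Halpern1997}
Halpern, J.~Y. 1997. Defining relative likelihood in partially-ordered preferential structures. \textit{Journal of Artificial Intelligence Research} 7:1--24.

\bibitem[Harrison-Trainor, Holliday, and Icard(2017)]{HHI2017}
Harrison-Trainor, M.; Holliday, W.~H.; and Icard, T.~F. 2017. Preferential structures for comparative probabilistic reasoning. In \textit{Proceedings of AAAI 2017}. Corrected postprint, arXiv:2104.02287.

\bibitem[Harrison-Trainor, Holliday, and Icard(2018)]{HHI2018}
Harrison-Trainor, M.; Holliday, W.~H.; and Icard, T.~F. 2018. Inferring probability comparisons. \textit{Mathematical Social Sciences} 91:62--70.

\bibitem[Harrison-Trainor and Kulshreshtha(2022)]{HK2022}
Harrison-Trainor, M., and Kulshreshtha, D. 2022. The logic of cardinality comparison without the axiom of choice. arXiv:2211.03976.

\bibitem[Holliday and Icard(2013)]{HI2013}
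Holliday, W.~H., and Icard, T.~F. 2013. Measure semantics and qualitative semantics for epistemic modals. In \textit{Proceedings of SALT 23}, 514--534.

\bibitem[Ibeling et~al.(2023)]{Ibeling2023}
Ibeling, D.; Icard, T.; Mierzewski, K.; and Moss\'e, M. 2023. Probing the quantitative-qualitative divide in probabilistic reasoning. arXiv:2307.05659.

\bibitem[Kraus, Lehmann, and Magidor(1990)]{KLM1990}
Kraus, S.; Lehmann, D.; and Magidor, M. 1990. Nonmonotonic reasoning, preferential models and cumulative logics. \textit{Artificial Intelligence} 44:167--207.

\bibitem[Kuncak and Rinard(2007)]{KR2007}
Kuncak, V., and Rinard, M. 2007. Towards efficient satisfiability checking for Boolean algebra with Presburger arithmetic. In \textit{Proceedings of CADE-21}.

\bibitem[Leroux(2021)]{Leroux2021}
Leroux, J. 2021. The reachability problem for Petri nets is not primitive recursive. In \textit{Proceedings of FOCS 2021}.

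\bibitem[Leroux and Schmitz(2019)]{LS2019}
Leroux, J., and Schmitz, S. 2019. Reachability in vector addition systems is primitive-recursive in fixed dimension. In \textit{Proceedings of LICS 2019}.

\bibitem[Lorenz et~al.(2009)]{Lorenz2009}
Lorenz, R.; Juh\'as, G.; Bergenthum, R.; Desel, J.; and Mauser, S. 2009. Executability of scenarios in Petri nets. \textit{Theoretical Computer Science} 410(12--13):1190--1216.

\bibitem[Peterson, Reif, and Azhar(2001)]{PRA2001}
Peterson, G.; Reif, J.; and Azhar, S. 2001. Lower bounds for multiplayer noncooperative games of incomplete information. \textit{Computers and Mathematics with Applications} 41:957--992.

\bibitem[Schmitz(2016)]{Schmitz2016}
Schmitz, S. 2016. Complexity hierarchies beyond elementary. \textit{ACM Transactions on Computation Theory} 8(1).

\bibitem[Snow(1999)]{Snow1999}
Snow, P. 1999. Diverse confidence levels in a probabilistic semantics for conditional logics. \textit{Artificial Intelligence} 113:269--279.

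\bibitem[van der Hoek(1996)]{Hoek1996}
van der Hoek, W. 1996. Qualitative modalities. \textit{International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems} 4(1).

\end{thebibliography}

\end{document}
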